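\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\per}{per}

\title{Probability measures corresponding to colored plane trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Color the vertices of plane trees with finitely many colors, subject to a symmetric rule saying which colors may be adjacent. Weighted counts of such trees are moments of a probability measure. We show that this measure is freely infinitely divisible for all weights of the colors if and only if the colors split into two classes, with adjacency always allowed inside the first class and never inside the second. For rules which distinguish even and odd vertices, the corresponding condition is that the allowed pairs form a Young diagram, up to reordering. In both cases the measure is a compound free Poisson law.
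\end{abstract}

\maketitle

\section{Introduction}

Let $I$ be a finite set of colors and $A=(a_{ij})_{i,j\in I}$ a symmetric $0$-$1$ matrix. An \textit{$A$-colored plane tree} is a rooted plane tree whose vertices carry colors from $I$, so that $a_{ij}=1$ whenever the colors $i,j$ meet along an edge. The rule $i+j\le k+1$ on $I=\{1,\ldots,k\}$ gives the \textit{$k$-plane trees}. By the work of Gu, Prodinger and Wagner \cite{gp,gpw} there are
\begin{equation}\label{kplane}
\binom{(k+1)n}{n}\frac{k}{n+1}
\end{equation}
of them on $n+1$ vertices. In general, give the colors weights $p_i>0$ with $\sum p_i=1$, and give a tree the product of the weights of its vertices. The total weight of the $A$-colored plane trees on $n+1$ vertices is then the $n$th moment of a probability measure $\mu(A,p)$.

M{\l}otkowski and Penson \cite{mp} studied this measure, up to dilation, for $2$-plane trees with equal weights. They found its density and showed that it is infinitely divisible for the additive free convolution $\boxplus$, with a Marchenko-Pastur law as a summand. A deformation of this example appears in \cite{mpfuss}. Cunden, Ligab\`{o} and Monni \cite{clm} obtained the measures of $k$-plane trees from random matrices. Bisi and Cunden \cite{bc} passed to \textit{$\lambda$-plane trees}, for which $A$ is the indicator of a self-conjugate Young diagram $\lambda$, and wrote the measure as a free convolution when $\lambda$ consists of two rectangles. Recently Bisi, Cunden, Hartarsky and Wagner \cite{bchw} derived an equation for the generating function of an arbitrary diagram and decided which diagrams have the same measure. As far as we know, $\boxplus$-infinite divisibility has been obtained only in special cases in which the $R$-transform has a closed form.

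Here we settle the question for all rules. Call $A$ \textit{split} if the colors can be divided into white and black ones so that two white colors (equal or not) may always be adjacent and two black colors never. Nothing is required of the white-black pairs. Our main result, Theorem~\ref{thmsplit}, says that
\begin{quote}
\textit{$\mu(A,p)$ is $\boxplus$-infinitely divisible for every $p$ if and only if $A$ is split, and then $\mu(A,p)=\varpi_1\boxtimes\nu$ for a probability measure $\nu$ on $[0,1]$.}
\end{quote}
Here $\varpi_1$ is the Marchenko-Pastur law and $\boxtimes$ the multiplicative free convolution. The $2$-plane trees have one white and one black color. All $k$-plane trees and all self-conjugate diagrams are covered too. For split $A$ we also find the largest Marchenko-Pastur summand $\varpi_t$ which leaves an infinitely divisible remainder, and decide when $\mu(A,p)$ is absolutely continuous. Theorem~\ref{thmmonotone} is the counterpart for trees whose even and odd vertices have separate colors and weights. There the place of split matrices is taken by arbitrary Young diagrams.

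We begin with a variational formula for the free cumulants. Then we relate the Cauchy transforms attached to a split matrix and to its complement. In the last section these two transforms are glued into an analytic continuation of the $R$-transform. Young diagrams are handled differently, by the monotone column permanent theorem of \cite{bhvw}.

\section{The generating functions}

It is convenient to work in a wider setting. Let $I,J$ be finite sets, let $A=(a_{ij})$ be an $I\times J$ matrix with entries in $[0,1]$, and let $p,q$ be \textit{weights} on $I,J$, that is, probability vectors with positive entries. A vertex of a rooted plane tree is even or odd according to its distance from the root. We color the even vertices from $I$ and the odd ones from $J$. An even vertex of color $i$ contributes the factor $p_i$, an odd vertex of color $j$ the factor $q_j$, and an edge between them the factor $a_{ij}$. Let $s_n$ be the total weight of the colored trees with $n$ edges, and put
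\[
M(z)=\sum_{n=0}^{\infty}s_nz^n .
\]
As $s_n$ does not exceed the $n$th Catalan number, the series converges for $|z|<1/4$. By the \textit{symmetric case} we mean $I=J$, $A=A^{T}$, $p=q$.

Let $m_i(z)$ be the part of $M(z)$ coming from trees with root of color $i\in I$. Define $m'_j(z)$, $j\in J$, in the same way for $(A^T,q,p)$. Removing the root leaves a sequence of trees, so
\begin{equation}\label{system}
m_i\big(1-z(Am')_i\big)=p_i,\qquad m'_j\big(1-z(A^Tm)_j\big)=q_j .
\end{equation}
By the implicit function theorem, for small $z$ this system has only one solution near $(p,q)$. Summing the equations gives $\sum m'_j=\sum m_i=M$. In the symmetric case $m'=m$.

Our main object is the function $R(w)=\sum_{n\ge1}r_nw^n$ determined near $0$ by
\begin{equation}\label{defr}
1+R\big(zM(z)\big)=M(z).
\end{equation}
Each $r_n$ is a polynomial in the entries of $A,p,q$. For small $z$ put
\begin{equation}\label{defp}
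w=zM(z),\qquad P_{ij}=\frac{m_i(z)\,m'_j(z)}{M(z)}\,(1-wa_{ij}).
\end{equation}
By (\ref{system}) the matrix $P$ has row sums $p_i$ and column sums $q_j$, and
\begin{equation}\label{rbyp}
1+R(w)=\sum_{i,j}\frac{P_{ij}}{1-wa_{ij}} .
\end{equation}

Let $\Pi$ be the set of all nonnegative matrices with these row and column sums. For real $w<1$ define
\begin{equation}\label{defphi}
\Phi(w)=\max_{Q\in\Pi}\ \sum_{i,j}Q_{ij}\log\frac{(1-wa_{ij})p_iq_j}{Q_{ij}},
\end{equation}
where $0\log0=0$. Such entropic transport problems were used by Arizmendi and Johnston \cite{aj} to describe free convolutions.

\begin{proposition}\label{propphi}
The function $\Phi$ is real analytic on $(-\infty,1)$, and near $0$ we have $\Phi(w)=-\sum_{n\ge1}r_nw^n/n$.
\end{proposition}

\begin{proof}
The sum in (\ref{defphi}) is strictly concave in $Q$. Its maximizer has positive entries, because $\Pi$ contains the positive matrix $(p_iq_j)$ and $-t\log t$ has slope $+\infty$ at $0$. The Hessian there is negative definite, so the maximizer depends analytically on $w$.

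For small real $w$ the maximizer is the matrix $P$ of (\ref{defp}). Indeed, the gradient at $P$ is a function of $i$ plus a function of $j$, and so is orthogonal to the directions of $\Pi$. Differentiating at the critical point and using (\ref{rbyp}) we get
\[
-w\Phi'(w)=\sum_{i,j}P_{ij}\frac{wa_{ij}}{1-wa_{ij}}=R(w).
\]
Finally, $\Phi(0)=0$.
\end{proof}

The next two matrices will be the only obstructions to infinite divisibility. We write $\CC^{\pm}$ for the open upper and lower half-planes.

\begin{proposition}\label{propobstruction}
Let $A=\left(\begin{smallmatrix}a&b\\ b&a\end{smallmatrix}\right)$ with $\{a,b\}=\{0,1\}$, and let $p=q=(t,1-t)$ with $0<t<1/2$. Then $R$ has no holomorphic continuation to $\CC^+$.
\end{proposition}

\begin{proof}
Put $y=P_{12}=P_{21}$ and $\kappa=(1-aw)/(1-bw)$. From (\ref{defp}) we have $P_{11}P_{22}=\kappa^2y^2$, that is, $(t-y)(1-t-y)=\kappa^2y^2$. Hence
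\begin{equation}\label{square}
\big(1-2(1-\kappa^2)y\big)^2=(1-2t)^2+4t(1-t)\kappa^2 .
\end{equation}
Formula (\ref{rbyp}) reads
\[
1+R(w)=\frac{1}{1-aw}+\frac{2(b-a)w}{(1-aw)(1-bw)}\,y .
\]
If $R$ continued to $\CC^+$, then so would $y$, and the right side of (\ref{square}) would be the square of a holomorphic function on $\CC^+$. But $\kappa$ is a real M\"{o}bius transformation of $w$, so that side has a simple zero in $\CC^+$.
\end{proof}

\section{The measures}

We first recall why $s_n$ is a moment sequence. Fix $i\in I$ and consider the tree of finite words which start with $i$ and take their letters alternately from $I$ and $J$. The edge which appends $j\in J$ after $k\in I$ gets the weight $\sqrt{a_{kj}q_j}$, and the edge which appends $k$ after $j$ gets $\sqrt{a_{kj}p_k}$. The weighted adjacency operator $H$ is bounded and self-adjoint. Closed walks of length $2n$ from the root are the contour walks of colored plane trees with $n$ edges. Therefore
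\[
m_i(z)=\int\frac{d\rho_i(t)}{1-tz},
\]
where $\rho_i$ is $p_i$ times the spectral measure of $H^2$ at the root. Thus $s_n$ are the moments of the probability measure
\[
\mu(A,p,q):=\sum_{i\in I}\rho_i
\]
on $[0,4]$. In the symmetric case we write $\mu(A,p)$. These measures are also limits of squared singular values of random matrices with a block variance profile (see for example \cite{zhu}), a fact which we will not use.

We extend the definition of the introduction to matrices with entries in $[0,1]$. A symmetric matrix $A$ is \textit{split} if $I$ is a disjoint union $W\cup B$ with $a_{ij}=1$ on $W\times W$ and $a_{ij}=0$ on $B\times B$. For the rest of this section we fix such a matrix, with $W,B$ nonempty, and weights $p$. For a vector $y$ we write $y_W=\sum_{i\in W}y_i$ and $y_B=\sum_{i\in B}y_i$. The vector of ones is denoted by $\one$.

Call a pair $(i,j)$ \textit{mixed} if one of its members is in $W$ and the other in $B$. Define matrices $C,\widetilde C$ by
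\[
c_{ij}=a_{ij},\qquad\widetilde c_{ij}=1-a_{ij}\qquad\text{for mixed }(i,j),
\]
all other entries being $0$. From now on $\rho_i$ denote the measures belonging to $(C,p,p)$, and
\[
g_i(\zeta)=\int\frac{d\rho_i(t)}{\zeta-t}
\]
are their Cauchy transforms. By (\ref{system}) and analytic continuation,
\begin{equation}\label{eqg}
\zeta g_i\big(1-(Cg)_i\big)=p_i,\qquad i\in I,
\end{equation}
for $\zeta\notin[0,\infty)$. The numbers $1-g_W(\zeta)$, $1-g_B(\zeta)$ lie in $\CC^+$ for $\zeta\in\CC^+$ and exceed $1$ for $\zeta<0$. With the principal logarithm we put
\[
\Lambda(\zeta)=\log(1-g_W)+\log(1-g_B),\qquad
F(\zeta)=\frac{\zeta\,(1-e^{\Lambda})^2}{1-g_W}.
\]

The \textit{complementary} matrix $(1-a_{ij})$ is split as well, with $W,B$ exchanged and with $\widetilde C$ in place of $C$. Its functions will be denoted by $\widetilde g_i$, $\widetilde\Lambda$ and
\[
\widetilde F(\zeta)=\frac{\zeta\,(1-e^{\widetilde\Lambda})^2}{1-\widetilde g_B}.
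\]
Everything proved below applies to them too. All these functions commute with complex conjugation.

The first statement is a version of standard facts on quadratic vector equations, see \cite{hrs,aek}.

\begin{proposition}\label{propunique}
For nonreal $\zeta$, the vector $g(\zeta)$ is the only solution of \eqref{eqg} such that
\begin{equation}\label{stable}
\sum_{i,j}c_{ij}|\zeta g_ig_j|\,y_iy_j<\sum_ip_iy_i^2\qquad\text{for all }y\in\RR^I\setminus\{0\}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\zeta=b^2$ with $b\in\CC^+$, and put $u=bg(\zeta)$, $v=-\im u$, $D=\mathrm{diag}(p_i/|u_i|^2)$. Since $u_i=\int(b-t/b)^{-1}d\rho_i(t)$, all $v_i$ are positive. The imaginary part of $p_i/u_i+(Cu)_i=b$ gives $(D-C)v=(\im b)\one$. From $2y_iy_j\le y_i^2v_j/v_i+y_j^2v_i/v_j$ we then obtain, for $y\ne0$,
\[
y^TCy\le\sum_iy_i^2\,\frac{(Cv)_i}{v_i}<y^TDy .
\]
Replacing $y_i$ by $|u_i|y_i$ gives (\ref{stable}).

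Let $h$ be another solution satisfying (\ref{stable}), and let $d=g-h$. Then $p_id_i/(g_ih_i)=\zeta(Cd)_i$. For $y_i=|d_i|/\sqrt{|g_ih_i|}$ this yields
\[
\sum_ip_iy_i^2\le|\zeta|\sum_{i,j}c_{ij}|d_id_j|
\le\sum_{i,j}c_{ij}\frac{|\zeta g_ig_j|+|\zeta h_ih_j|}{2}\,y_iy_j,
\]
which forces $y=0$.
\end{proof}

For $\zeta\in\CC^+$ we will use the angles
\[
\theta=\arg\zeta,\qquad\alpha=\arg(1-g_W),\qquad\beta=\arg(1-g_B).
\]
They lie in $(0,\pi)$, and $\im\Lambda=\alpha+\beta$. To any factorization $\zeta=\xi\eta$ we attach
\begin{equation}\label{defu}
u_i=\begin{cases}\eta g_i,&i\in W,\\ \xi g_i,&i\in B,\end{cases}
\qquad\qquad D=\mathrm{diag}\left(\frac{p_i}{|u_i|^2}\right).
\end{equation}
Equation (\ref{eqg}) becomes
\begin{equation}\label{equ}
\frac{p_i}{u_i}+(Cu)_i=\begin{cases}\xi,&i\in W,\\ \eta,&i\in B.\end{cases}
\end{equation}
On mixed pairs $|u_iu_j|=|\zeta g_ig_j|$, so (\ref{stable}) says that $D-C$ is positive definite. Changing the signs of the coordinates in $B$, we see that $D+C$ is positive definite as well. The next two proofs rest on two different choices of $\xi,\eta$.

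\begin{proposition}\label{propsign}
Let $\zeta\in\CC^+$ and $w=1-e^{\Lambda(\zeta)}$.

\textup{(a)} If $|\zeta|$ is large enough, then $F(\zeta)=w\big(1+R(w)\big)$, where $R$ belongs to $(A,p,p)$.

\textup{(b)} If $\im\Lambda(\zeta)<\pi$, then $\im F(\zeta)<0$.
\end{proposition}

\begin{proof}
Take $\xi=\sqrt\zeta\sqrt{1-g_W}$ and $\eta=\sqrt\zeta/\sqrt{1-g_W}$, with principal roots. Then $\xi=\eta-u_W$. Since $A$ differs from $C$ only by the block of ones on $W\times W$, equation (\ref{equ}) turns into
\begin{equation}\label{equa}
\frac{p_i}{u_i}+(Au)_i=\eta,\qquad i\in I.
\end{equation}
Moreover
\[
U:=u_W+u_B=\eta\big(g_W+(1-g_W)g_B\big)=\eta w,\qquad F(\zeta)=U^2 .
\]

(a) By (\ref{equa}), $m=m'=\eta u$ solves (\ref{system}) for $z=\eta^{-2}$. As $\zeta\to\infty$ we have $z\to0$ and $\eta u\to p$, so this solution is the one given by the generating functions. Thus $M(z)=\eta U=\eta^2w$ and $zM(z)=w$. Now (\ref{defr}) gives $w(1+R(w))=\eta^2w^2=F(\zeta)$.

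(b) It suffices to show that $\re U>0$ and $\im U<0$. We have $\arg\eta=(\theta-\alpha)/2$, so $\re\eta>0$. The real part of (\ref{equa}) is $(D+A)\re u=(\re\eta)\one$. The matrix $D+A$ is positive definite, because $D+C$ is and $y^T(A-C)y=y_W^2$. Hence
\[
\re\eta\cdot\re U=(\re u)^T(D+A)\re u>0 .
\]

Next, $\arg\xi=(\theta+\alpha)/2$, so $\xi\in\CC^+$. If $\im\eta\ge0$, then
\[
U=\sum_{i\in W}\int\frac{d\rho_i(t)}{\xi-t/\eta}+\sum_{i\in B}\int\frac{d\rho_i(t)}{\eta-t/\xi}
\]
has negative imaginary part. If $\im\eta<0$, then $\theta<\alpha$, and $\eta e^{\Lambda}$ has the argument $(\theta-\alpha)/2+\alpha+\beta$, which lies between $0$ and $\alpha+\beta<\pi$. So $U=\eta-\eta e^{\Lambda}\in\CC^-$ in this case too.
\end{proof}

The values of $w$ reached in this way need not fill the lower half-plane. The missing ones will come from the complementary matrix, through the following identity.

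\begin{proposition}\label{propglue}
Let $\zeta\in\CC^+$ satisfy $\arg\zeta+\im\Lambda(\zeta)<\pi$, and put $\widetilde\zeta=-\zeta e^{\Lambda(\zeta)}\in\CC^-$. Then
\[
\widetilde\Lambda(\widetilde\zeta)=-\Lambda(\zeta),\qquad\widetilde F(\widetilde\zeta)=-F(\zeta).
\]
\end{proposition}

\begin{proof}
Define $h_i=-g_i/(1-g_W)$ for $i\in W$ and $h_i=-g_i/(1-g_B)$ for $i\in B$. Then
\[
1-h_W=\frac1{1-g_W},\qquad1-h_B=\frac1{1-g_B},
\]
so both identities follow once we know that $h=\widetilde g(\widetilde\zeta)$. For $i\in W$ we have
\[
1-(\widetilde Ch)_i=1+\frac{g_B-(Cg)_i}{1-g_B}=\frac{1-(Cg)_i}{1-g_B},
\]
and similarly for $i\in B$. Therefore $\widetilde\zeta h_i(1-(\widetilde Ch)_i)=p_i$ for all $i$. On mixed pairs $|\widetilde\zeta h_ih_j|=|\zeta g_ig_j|=|u_iu_j|$. By Proposition~\ref{propunique}, applied to $\widetilde C$, it remains to find one factorization $\zeta=\xi\eta$ for which $D-\widetilde C$ is positive definite.

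Choose
\[
\arg\xi=\frac{\theta+\alpha-\beta}{2},\qquad\arg\eta=\frac{\theta-\alpha+\beta}{2}.
\]
Both angles lie in $(-\pi/2,\pi/2)$, since $\theta+\alpha+\beta<\pi$. So the moduli can be chosen to give $\re\xi=\re\eta=:\gamma>0$. The real part of (\ref{equ}) is then $(D+C)\re u=\gamma\one$. The numbers
\[
\eta-u_W=\eta(1-g_W),\qquad\xi-u_B=\xi(1-g_B)
\]
both have the argument $(\theta+\alpha+\beta)/2\in(0,\pi/2)$, so $\re u_W<\gamma$ and $\re u_B<\gamma$. Consequently
\[
\one^T(D+C)^{-1}\one=\frac{\re u_W+\re u_B}{\gamma}<2 .
\]
For real $y\neq0$ the Cauchy-Schwarz inequality now gives
\begin{align*}
y^T(C+\widetilde C)y=2y_Wy_B&\le\tfrac12(\one^Ty)^2\\
&\le\tfrac12\,\one^T(D+C)^{-1}\one\cdot y^T(D+C)y<y^T(D+C)y .
\end{align*}
Thus $y^T\widetilde Cy<y^TDy$.
\end{proof}

We also need the behavior of $\Lambda$ away from the positive half-line.

\begin{proposition}\label{propsector}
For $0<\delta<\pi$ let $\Delta_\delta=\{\zeta\ne0:\delta\le\arg\zeta\le\pi\}$. On $\Delta_\delta$ the function $\Lambda$ is continuous and has no zeros, it is real on the negative half-line, and $\re\Lambda(\zeta)\to+\infty$ as $\zeta\to0$. At infinity $\Lambda$ is holomorphic, with $\Lambda(\zeta)=-1/\zeta+O(\zeta^{-2})$.
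\end{proposition}

\begin{proof}
We have $\im\Lambda>0$ on $\CC^+$ and $\Lambda>0$ on $(-\infty,0)$, and $g_i(\zeta)\sim p_i/\zeta$ at infinity. Only the limit at $0$ needs an argument. Let $\zeta\in\Delta_\delta$ and $x=|\zeta|$. The numbers $1$ and $1/(t-\zeta)$, $t\ge0$, have arguments in $[0,\pi-\delta]$. Projecting on the bisector of this angle we get
\[
|1-g_W(\zeta)|\ge\sin\frac\delta2\cdot\Big(1+\sum_{i\in W}\int\frac{d\rho_i(t)}{t+x}\Big),
\]
and likewise for $B$. Hence $|e^{\Lambda(\zeta)}|\ge(1+\sigma)\sin^2(\delta/2)$, where $\sigma=\sum_i|g_i(-x)|$. Summing (\ref{eqg}) at the point $-x$ gives $1\le x\sigma(1+\sigma)$, so $\sigma\to\infty$ as $x\to0$.
\end{proof}

\section{Relations with free probability}

The function $R$ of (\ref{defr}) is the \textit{$R$-transform} of $\mu(A,p,q)$, and the numbers $r_n$ are its \textit{free cumulants}. The convolution $\boxplus$ adds $R$-transforms. The \textit{Marchenko-Pastur law} $\varpi_t$, $t\ge0$, has the $R$-transform $tw/(1-w)$, so that $\varpi_0=\delta_0$.

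We take the following facts from \cite[Lectures 12--14]{ns}. A compactly supported probability measure is $\boxplus$-infinitely divisible exactly when the sequence $(r_{n+2})_{n\ge0}$ is positive definite, in the weak sense. As $r_n$ grows at most exponentially, this means that
\begin{equation}\label{levy}
R(w)=r_1w+\int\frac{w^2}{1-tw}\,d\chi(t)
\end{equation}
for a unique finite positive measure $\chi$ with compact support. In particular $R$ then continues holomorphically to $\CC^+$. If $r_n=\int t^nd\nu(t)$ for all $n\ge1$, where $\nu$ is a finite positive measure with compact support, we speak of a \textit{compound free Poisson law}. Such a law exists for every $\nu$ and is $\boxplus$-infinitely divisible. When $\nu$ is a probability measure on $[0,\infty)$, it equals $\varpi_1\boxtimes\nu$.

We also use that $\varpi_1\boxtimes\nu$ has a continuous density on $(0,\infty)$ \cite{sc}, and that its mass at $0$ is $\nu(\{0\})$ \cite{belinschi}. Put
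\[
\tau_0=\min_{Q\in\Pi}\sum_{a_{ij}=0}Q_{ij},\qquad\qquad
\tau_1=\min_{Q\in\Pi}\sum_{a_{ij}=1}Q_{ij}.
\]

\begin{proposition}\label{propnu}
Suppose that the free cumulants $r_n$, $n\geq1$, of $\mu=\mu(A,p,q)$ are the moments of a compactly supported probability measure $\nu$. Then:

\textup{(a)} $\nu$ is carried by $[0,1]$, and $\mu=\varpi_1\boxtimes\nu$ is $\boxplus$-infinitely divisible;

\textup{(b)} $\int\log(1-wt)\,d\nu(t)=\Phi(w)$ for $w<1$, and $\nu(\{0\})=\tau_0$, $\nu(\{1\})=\tau_1$;

\textup{(c)} $\mu$ is the sum of $\tau_0\delta_0$ and an absolutely continuous measure;

\textup{(d)} $\mu=\varpi_t\boxplus\mu'$ for a compactly supported $\boxplus$-infinitely divisible $\mu'$ if and only if $0\le t\le\tau_1$.
\end{proposition}

\begin{proof}
By Proposition~\ref{propphi}, for large real $|z|$ the Cauchy transform of $\nu$ equals $w(1-w\Phi'(w))$, where $w=1/z$. This expression is real analytic in $z$ on $(-\infty,0)$ and on $(1,\infty)$. Suppose that the largest point of the support of $\nu$ is above $1$, or the smallest is below $0$. Then the Cauchy transform extends analytically across that point, with real values on the real line, which contradicts the Stieltjes inversion formula. This proves (a).

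The first formula in (b) holds near $0$, and so for all $w<1$ by analyticity. Directly from (\ref{defphi}),
\[
\Phi(w)=\begin{cases}\tau_1\log(1-w)+O(1),&w\to1^-,\\ (1-\tau_0)\log(1-w)+O(1),&w\to-\infty.\end{cases}
\]
For $t\in[0,1]$ the quotient $\log(1-wt)/\log(1-w)$ lies in $[0,1]$. It tends to the indicator of $\{1\}$ in the first limit and of $(0,1]$ in the second. Dominated convergence completes (b).

Part (c) follows from (a), (b) and the facts quoted above. For (d), the function $R(w)-tw/(1-w)$ has the form (\ref{levy}) exactly when $x^2d\nu(x)-t\delta_1$ is a positive measure.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmsplit}
Let $A$ be a symmetric matrix with entries in $[0,1]$.

\textup{(a)} If $A$ is split, then for all weights $p$ there is a probability measure $\nu$ on $[0,1]$ such that
\[
\mu(A,p)=\varpi_1\boxtimes\nu .
\]
In particular $\mu(A,p)$ is $\boxplus$-infinitely divisible, and all conclusions of Proposition~\ref{propnu} hold.

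\textup{(b)} Conversely, if $A$ is a $0$-$1$ matrix and $\mu(A,p)$ is $\boxplus$-infinitely divisible for all weights $p$, then $A$ is split.
\end{theorem}

\begin{proof}
(a) If $B$ or $W$ is empty, take $\nu=\delta_1$ or $\nu=\delta_0$ respectively. Otherwise we use the notation of Section~3. We will show that $z^{-1}(1+R(z^{-1}))$ continues to a holomorphic map from $\CC^+$ to $\CC^-$.

\textit{Gluing.} Let $S=\{L\in\CC:0<\im L<\pi\}$. To a point $(\ell,L)\in\CC\times S$ we attach
\[
\zeta=e^{\ell},\qquad\omega=-\overline{e^{\ell+L}},\qquad
\theta=\im\ell,\qquad\widetilde\theta=\pi-\im(\ell+L).
\]
Thus $\theta$ and $\widetilde\theta$ are arguments of $\zeta$ and $\omega$, and
\begin{equation}\label{angles}
\theta+\widetilde\theta+\im L=\pi .
\end{equation}
Define two subsets of $\CC\times S$:
\[
\Sigma_0=\{0<\theta<\pi,\ \Lambda(\zeta)=L\},\qquad
\Sigma_1=\{0<\widetilde\theta<\pi,\ \widetilde\Lambda(\omega)=-\overline L\}.
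\]
The equation of $\Sigma_1$ can be written as $L=-\widetilde\Lambda(-e^{\ell+L})$. So each set is the graph of a holomorphic function over an open subset of $\CC$, with coordinate $\ell$ on $\Sigma_0$ and $\ell+L$ on $\Sigma_1$.

Suppose that a point of $\Sigma_0$ has $0<\widetilde\theta<\pi$. By (\ref{angles}), Proposition~\ref{propglue} applies to $\zeta$, with $\widetilde\zeta=\overline\omega$. It shows that the point lies in $\Sigma_1$ and that $F(\zeta)=-\widetilde F(\overline\omega)$. Suppose next that a point of $\Sigma_1$ has $0<\theta<\pi$. Then the same proposition, for the complementary matrix, applies to $\omega$. Since $-\omega e^{\widetilde\Lambda(\omega)}=\overline\zeta$, it gives $\Lambda(\overline\zeta)=\overline L$, so the point lies in $\Sigma_0$.

It follows that $\Sigma_0$ and $\Sigma_1$ are the open parts $\{0<\theta<\pi\}$ and $\{0<\widetilde\theta<\pi\}$ of their union $\Sigma$. Hence $\Sigma$ is a Riemann surface, not yet known to be connected, and
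\[
f=\begin{cases}F(e^\ell)&\text{on }\Sigma_0,\\ -\widetilde F(-e^{\ell+L})=-\overline{\widetilde F(\omega)}&\text{on }\Sigma_1\end{cases}
\]
is a well defined holomorphic function on it. By Proposition~\ref{propsign}(b), $\im f<0$ on all of $\Sigma$.

\textit{The projection $L\colon\Sigma\to S$ is proper.} Let $K\subset S$ be compact, and choose $\delta>0$ with $\im L\le\pi-2\delta$ on $K$. At a point of $\Sigma$ over $K$ we have $2\delta\le\theta+\widetilde\theta<\pi$, and one of the two angles lies in $(0,\pi)$. If that angle is smaller than $\delta$, then the other lies in $(\delta,\pi)$. So the point is of at least one of two kinds:
\begin{enumerate}
\item[(i)] it lies in $\Sigma_0$, with $\zeta\in\Delta_\delta$ and $\Lambda(\zeta)\in K$;
\item[(ii)] it lies in $\Sigma_1$, with $\omega\in\Delta_\delta$ and $-\overline{\widetilde\Lambda(\omega)}\in K$.
\end{enumerate}
By Proposition~\ref{propsector}, the numbers $\zeta$ in (i) and the numbers $\omega$ in (ii) form compact subsets of $\CC^+$. Hence the preimage of $K$ is compact.

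\textit{The projection has degree one.} It is proper, and it is not constant on any component of $\Sigma$. So all points of $S$ have the same number of preimages, counted with multiplicity. We count the preimages of $\ii\varepsilon$ for small $\varepsilon>0$, taking $\delta=\pi/4$. By Proposition~\ref{propsector}, solutions in $\Delta_\delta$ of
\[
\Lambda(\zeta)=\ii\varepsilon\qquad\text{or}\qquad\widetilde\Lambda(\omega)=\ii\varepsilon
\]
must be close to infinity. There each equation has exactly one solution, which is simple and asymptotic to $\ii/\varepsilon$. So there is exactly one preimage of kind (i), and it is simple. A preimage of kind (ii) has $\widetilde\theta$ close to $\pi/2$. By (\ref{angles}) the same holds for $\theta$, so it is also of kind (i). Thus $L\colon\Sigma\to S$ is biholomorphic.

\textit{The measure $\nu$.} For $z\in\CC^+$ let $G(z)$ be the value of $f$ at the point of $\Sigma$ lying over $L=\log(1-1/z)\in S$. Then $G\colon\CC^+\to\CC^-$ is holomorphic. Apply Proposition~\ref{propsign}(a) near the points just found, where $w=1-e^L=1/z$. Together with the identity theorem it gives
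\[
G(z)=\frac1z\Big(1+R\Big(\frac1z\Big)\Big)=\frac1z+\sum_{n=1}^\infty\frac{r_n}{z^{n+1}}
\]
for all large $z\in\CC^+$. By Nevanlinna's theorem, $G$ is the Cauchy transform of a probability measure $\nu$. By Stieltjes inversion $\nu$ has compact support, and so its moments are the $r_n$. Proposition~\ref{propnu} now applies.

(b) Put $W=\{i:a_{ii}=1\}$ and $B=\{i:a_{ii}=0\}$. If $A$ is not split, there are $i\neq j$ with $a_{ii}=a_{jj}\ne a_{ij}$. Let $p$ tend to the vector with $p_i=1/3$, $p_j=2/3$ and zeros elsewhere. The free cumulants tend to those of one of the two examples of Proposition~\ref{propobstruction}, and positive definiteness of $(r_{n+2})$ is preserved in the limit. The $R$-transform of that example would then have the form (\ref{levy}), which the proposition excludes.
\end{proof}

In (b) one has to ask for all weights. For instance, the $2\times2$ identity matrix with equal weights gives a dilation of $\varpi_1$.

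If the even and odd vertices are weighted independently, the answer changes. We will use the theorem of Br\"{a}nd\'{e}n, Haglund, Visontai and Wagner \cite{bhvw}, whose $0$-$1$ case is due to Haglund, Ono and Wagner \cite{how}: \textit{if $X$ is a real square matrix whose entries weakly decrease down each column, and $E$ is the matrix of ones, then the permanent $\per(zE+X)$ has only real zeros.}

\begin{theorem}\label{thmmonotone}
Let $A$ be an $I\times J$ matrix with entries in $[0,1]$.

\textup{(a)} Suppose that the rows can be ordered so that every column is weakly decreasing. Then for all weights $p,q$ there is a probability measure $\nu$ on $[0,1]$ with $\mu(A,p,q)=\varpi_1\boxtimes\nu$, and all conclusions of Proposition~\ref{propnu} hold.

\textup{(b)} If $A$ is a $0$-$1$ matrix, then $\mu(A,p,q)$ is $\boxplus$-infinitely divisible for all weights $p,q$ if and only if, after permuting rows and columns, the ones of $A$ form a (possibly empty) Young diagram.
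\end{theorem}

\begin{proof}
(a) Choose integers $N_i$, $N'_j$ with $\sum N_i=\sum N'_j=N$ and $N_i/N\to p_i$, $N'_j/N\to q_j$. Let $A_N$ be the $N\times N$ matrix obtained by repeating row $i$ of $A$ exactly $N_i$ times and column $j$ exactly $N'_j$ times. The polynomial $\per(zE-A_N)/N!$ is monic and has only real zeros. They lie in $[0,1]$, because for other real $z$ all terms of the permanent have the same strict sign. Let $\nu_N$ be their empirical distribution.

We group the permutations by the numbers $k_{ij}$ of entries which they pick from the blocks of $A_N$. For $w<1$ this gives
\begin{align*}
\exp\Big(N\int\log(1-wt)\,d\nu_N(t)\Big)&=\frac{\per(E-wA_N)}{N!}\\
&=\frac{\prod_iN_i!\prod_jN'_j!}{N!}\sum_{k}\prod_{i,j}\frac{(1-wa_{ij})^{k_{ij}}}{k_{ij}!},
\end{align*}
where $k$ runs over the nonnegative integer matrices with row sums $N_i$ and column sums $N'_j$. The terms are positive and their number is polynomial in $N$. Every limit point of the matrices $k/N$ is in $\Pi$. Conversely, the maximizer $Q$ in (\ref{defphi}), being positive, is a limit of such matrices: round $NQ$ outside the last row and column, and complete it using the prescribed sums. Stirling's formula therefore yields
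\[
\lim_{N\to\infty}\int\log(1-wt)\,d\nu_N(t)=\Phi(w).
\]
(This is a simple instance of the known link between large permanents and matrix scaling, see \cite{bip}.) By Proposition~\ref{propphi}, any weak limit point $\nu$ of $(\nu_N)$ has the moments $r_n$, and Proposition~\ref{propnu} applies.

(b) Young diagrams are covered by (a). If $A$ cannot be brought to this form, then the supports of two of its rows are incomparable. After reordering, $A$ contains the $2\times2$ identity matrix. Let $p$ and $q$ tend to $(1/3,2/3)$ on these rows and columns, and argue as in Theorem~\ref{thmsplit}(b).
\end{proof}

In particular, let $\lambda$ be any Young diagram contained in a $d\times d$ square, and let $C_n^\lambda$ be the number of $\lambda$-plane trees on $n+1$ vertices in the sense of \cite{bchw}. Taking equal weights we find that the numbers $C_n^\lambda/d^{n+1}$, $n\ge1$, are the moments of a compound free Poisson law. For self-conjugate $\lambda$ with $d$ rows this is the limiting spectral distribution of \cite{bc}. In \cite{bchw} the atom at $0$ is removed and the rest is rescaled; our statement concerns the measure with its atom.

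For $k$-plane trees with $p_i=1/k$ the measure $\nu$ is elementary. Let $\mathcal B$ be the power series solving $\mathcal B=1+(z/k)\mathcal B^{k+1}$. Comparing (\ref{kplane}) with Lambert's expansion of the powers of $\mathcal B$ \cite[(5.60)]{gkp}, we get $w=zM(z)=1-\mathcal B^{-k}$. Hence
\[
1+R(w)=\frac wz=\frac{w}{k(1-w)\big(1-(1-w)^{1/k}\big)},
\]
and Stieltjes inversion gives
\[
\nu=\frac1k\,\delta_1+\frac{\sin(\pi/k)\,dx}{\pi k\,x(1-x)\big(v+v^{-1}-2\cos(\pi/k)\big)},
\qquad v=\Big(\frac{1-x}{x}\Big)^{1/k},
\]
with $0<x<1$. For $k=2$ the second term is half of the arcsine law on $(0,1)$. After dilation by $2$, the two terms then produce the two free summands found in \cite{mp}.

We end with a split rule which is not a Young diagram. Take white colors $1,2$ and black colors $3,4$, and allow only the mixed pairs $\{1,3\}$ and $\{2,4\}$. The numbers of such trees on $1,2,3,\ldots$ vertices are
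\[
4,\ 8,\ 40,\ 256,\ 1848,\ldots.
\]
With equal weights, $g_W=g_B=:g$ satisfies $\zeta g(2-g)=1$ by (\ref{eqg}). So $w=1/\zeta$ in Proposition~\ref{propsign}(a), and $1+R(w)=(1-w)^{-1/2}$. In this case $\nu$ is the arcsine law on $(0,1)$ itself.

\end{document}
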